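\documentclass[a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{itemsep=0.1cm,label=\textup{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\plhom}{\mathrm{Hom}^{pl}_{G}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\fun}{\mathsf{Fun}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\spn}{\mathrm{span}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Notation}[Theorem]{Notation}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title[Piecewise linear Schur lemmas]{Piecewise linear Schur lemmas for deep networks and for arbitrary groups}
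\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gibson, Tubbenhauer and Williamson showed that an inclusion of kernels decides whether there is a nonzero equivariant piecewise linear map between two simple representations of a finite group. We strengthen this in two directions. First, we determine which simple representations an equivariant neural network can reach, for every depth and every choice of hidden permutation representations. For hidden layers built from $G/H$, the answer is a descending chain of subgroups. It stabilizes after at most $\log_2[G:H]$ steps, and this bound is asymptotically sharp. Second, we describe the equivariant piecewise linear maps between any two finite dimensional real representations of any group. This was previously known for compact groups.
\end{abstract}

\subjclass[2020]{Primary: 20C05; Secondary: 20C15, 68T07.}
\keywords{Equivariant neural networks, piecewise linear maps, Schur's lemma, depth.}
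\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An equivariant neural network alternates between equivariant linear maps and an activation function. The linear maps keep nonisomorphic simple representations apart, by Schur's lemma. The activation function mixes them. To understand such a network, one wants to know which simple representations can pass information to which others.

Gibson, Tubbenhauer and Williamson \cite[Theorem 2H.3]{GTW} gave a first answer, the \emph{piecewise linear Schur lemma}. For simple real representations $L$ and $K$ of a finite group $G$, it reads
\begin{equation}\label{Eq:GTW}
\plhom(L,K)\neq0\iff\ker(L)\subset\ker(K),
\end{equation}
where $\plhom$ is the space of equivariant piecewise linear maps.

This leaves two questions. The left side of \eqref{Eq:GTW} allows every piecewise linear map, so what happens if we only allow maps computed by a given architecture? And what happens if $G$ is infinite? We answer both.

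\subsection{What we prove}

Let us begin with the rotation group $G\cong S_4$ of the cube. The functions on the eight vertices split into four pairwise nonisomorphic simple representations:
\[
\fun(\text{vertices})\cong
\underbrace{\R\oplus L}_{\text{even under the antipode}}\oplus
\underbrace{\mathrm{sgn}\oplus K}_{\text{odd under the antipode}}.
\]
Here $L$ and $K$ are three dimensional and faithful, so \eqref{Eq:GTW} provides a nonzero piecewise linear map $L\to K$. Try to compute one with hidden layers that are sums of copies of $\fun(\text{vertices})$. The signal starts out even. Equivariant linear maps keep it even by Schur's lemma, and so do biases and activation functions. Hence every such network $L\to K$ is zero, however wide or deep.

The obstruction is the stabilizer $S$ of a long diagonal. This subgroup is not normal in $G$, so \eqref{Eq:GTW} does not see it. However, it is normal relative to the stabilizer $H$ of a vertex on that diagonal, in the sense that
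\[
HgS=SgH\quad\text{for all }g\in G.
\]
Call subgroups $H\subset S\subset G$ with this property \emph{$H$-normal}, and let $\ker_H(L)$ be the largest one that acts trivially on the fixed space $L^H$. For every finite group $G$ and every subgroup $H$, we show:
\begin{equation}\label{Eq:Main}
\begin{gathered}
\text{some network $L\to K$ with hidden layers}\\
\text{built from $G/H$ is nonzero}
\end{gathered}
\iff
\begin{gathered}
K^H\neq0\text{ and}\\
\ker_H(L)\subset\ker_H(K).
\end{gathered}
\end{equation}
For $H=1$ the right side is that of \eqref{Eq:GTW}. For other $H$ depth matters: $K$ may be out of reach for many layers and then appear. We determine the exact layer at which it does.

\subsection{Main contributions}

\begin{enumerate}[label=(\roman*)]
\item For finite groups we determine the possible outputs of a network at a generic input. This holds for any sequence of hidden permutation representations, with unrestricted multiplicities, and any continuous nonpolynomial activation. See Theorem~\ref{T:Outputs}.

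\item We prove \eqref{Eq:Main}, and show that $\max(1,\lfloor\log_2[G:H]\rfloor)$ hidden layers suffice. For ReLU and $L^H\neq0$, forbidding biases costs at most one more layer. See Theorem~\ref{T:Chain}.

\item We give examples that require $\log_2[G:H]-O(\log\log[G:H])$ hidden layers. See Theorem~\ref{T:Sharp}.

\item For arbitrary groups and arbitrary, possibly nonsemisimple, representations $V$ and $W$, we describe $\plhom(V,W)$ in terms of finitely many finite groups. We deduce the general forms of both \eqref{Eq:GTW} and \eqref{Eq:Main}. See Theorems~\ref{T:Structure}, \ref{T:Schur} and \ref{T:Both}.
\end{enumerate}

\subsection{Related work}

There are two recent extensions of \eqref{Eq:GTW}. Aiello \cite{Ai} treats continuous representations of compact groups, where all nonlinearity comes from one finite quotient. We borrow his observation that the group permutes the finitely many places where a map bends. Without compactness, nontrivial positive characters and nonsplit extensions also contribute. Shayestehfar \cite{Sh} refines \eqref{Eq:GTW} by polynomial degree and tests which degrees a single layer produces. He notes that obstructions for one layer need not survive composition. Theorem~\ref{T:Outputs} says, for each depth, which simple representations remain out of reach. The method of interpolating on an orbit and then averaging appears in \cite{GTW} and \cite{Sh}.

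Ravanbakhsh \cite{Ra} proved that one regular hidden layer is universal, which covers the case $H=1$ with biases; see \cite{PSLT} for normal $H$. Pacini, Dong, Lepri and Santin \cite{PDLS2} describe recursively which inputs an architecture can separate. They show that the answer is independent of the nonpolynomial activation and stabilizes with depth, and \cite{PPLTW} derives universality results from this. The role of positive monomial representations for ReLU is explained in \cite{PDLS1}. The condition $HgS=SgH$ occurs in Teruya's work on normal intermediate subfactors \cite{Te}.

As far as we know, the subgroup criterion at each depth, the logarithmic depth bound and its sharpness, and the results for noncompact groups are new.

\section{Equivariant neural networks and chains of subgroups}\label{S:Finite}

\begin{Notation}
Representations are real, and finite dimensional except for certain spaces of functions. We write $\fun(X)$ for the real functions on a $G$-set $X$, with action $(g\phi)(x)=\phi(g^{-1}x)$, and $G_x$ for the stabilizer of $x$.

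In this section $G$ is finite. We fix invariant inner products, so that each representation is isomorphic to its dual. We also fix a continuous function $\sigma\colon\R\to\R$ that is not a polynomial, for example $\relu(t)=\max(t,0)$.
\end{Notation}

\subsection{Equivariant neural networks}

\begin{Definition}
Let $X_1,\dots,X_d$ be nonempty finite $G$-sets. A \emph{network of type $(X_1,\dots,X_d)$} from $V$ to $W$ is a map
\[
A_{d+1}\circ\sigma\circ A_d\circ\dots\circ\sigma\circ A_1\colon V\to W.
\]
Here the $A_k$ are equivariant affine maps, the target of $A_k$ for $k\leq d$ is $\fun(X_k)^{\oplus m_k}$ for some $m_k$, and $\sigma$ is applied to each coordinate. We call $d$ the \emph{depth}. The network is \emph{bias-free} if all $A_k$ are linear.
\end{Definition}

Let $\F_0$ be the space of affine functions $V\to\R$, and put
\[
\F_k=\spn\{\sigma\circ\phi\mid x\in X_k,\ \phi\in\F_{k-1}^{G_x}\}.
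\]
These spaces are $G$-stable and contain the constants. Since $G$ is finite, they are direct sums of simple representations.

\begin{Lemma}\label{L:Networks}
The networks of type $(X_1,\dots,X_d)$ are exactly the equivariant maps $V\to W$ whose coordinates lie in $\F_d$. The same holds for bias-free networks if we start the recursion from $V^*$ instead of $\F_0$.
\end{Lemma}

\begin{proof}
We use induction on $d$, for all $W$ at once. For $d=0$ there is nothing to prove. An equivariant map $V\to\fun(X_d)$ is a family of functions $(\phi_x)_{x\in X_d}$ with $g\phi_x=\phi_{gx}$. In particular $G_x$ fixes $\phi_x$. So, by induction, the coordinates of a network lie in $\F_d$.

Conversely, let $f=\sum_i(\sigma\circ\phi_i)w_i$ be equivariant, where $w_i\in W$ and $\phi_i\in\F_{d-1}$ is fixed by $G_{x_i}$. Averaging over $G$ gives
\[
f=\sum_i\sum_{g\in G/G_{x_i}}(\sigma\circ g\phi_i)\,gw_i',
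\qquad w_i'=\frac1{|G|}\sum_{h\in G_{x_i}}hw_i.
\]
Use one copy of $\fun(X_d)$ for each $i$. Feed $g\phi_i$ into its coordinate $gx_i$, and send the corresponding basis vector to $gw_i'$. Off the orbit of $x_i$, use zero for both. By induction the map into this layer is a network of type $(X_1,\dots,X_{d-1})$. No bias was added in this step, so the bias-free statement follows too.
\end{proof}

We need only one property of $\sigma$.

\begin{Lemma}\label{L:Interpolation}
Let $Y$ be a finite set and let $E\subset\fun(Y)$ be a subspace containing the constants. Write $y\sim y'$ if $\phi(y)=\phi(y')$ for all $\phi\in E$. Then the functions $\sigma\circ\phi$ with $\phi\in E$ span the space of all functions that are constant on $\sim$-classes.
\end{Lemma}

\begin{proof}
A real vector space is not a finite union of proper subspaces, so some $\phi\in E$ takes distinct values on distinct classes. By \cite{LLPS}, the functions $t\mapsto\sigma(at+b)$ span a dense subspace of $C(\R)$, for uniform convergence on compact sets. Hence their restrictions span all functions on the finite set $\phi(Y)$. Finally, $a\phi+b\in E$.
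\end{proof}

\subsection{Schur's lemma for a given architecture}

\begin{Definition}
The \emph{closure} of a subgroup $H$ in a representation $U$ is
\[
\cl_U(H)=\{g\in G\mid gu=u\text{ for all }u\in U^H\}.
\]
For a finite $G$-set $X$ we define the permutation representation
\[
T_X(U)=\bigoplus_{x\in X}\fun\big(G/\cl_U(G_x)\big).
\]
\end{Definition}

The closure contains $H$ and commutes with conjugation of $H$. It is the intersection of the groups $\cl_K(H)$ over the simple constituents $K$ of $U$. So it depends only on which nontrivial simple representations occur in $U$.

\begin{Theorem}[\textbf{What a network can reach}]\label{T:Outputs}
Let $d\geq1$ and $U=T_{X_d}\cdots T_{X_1}(V)$. Let $W_U$ be the sum of those simple subrepresentations of $W$ that occur in $U$.
\begin{enumerate}
\item Every network $V\to W$ of type $(X_1,\dots,X_d)$ takes values in $W_U$.
\item For every $v\in V$ outside a finite union of proper subspaces, and every $w\in W_U$, some network $f$ of this type satisfies $f(v)=w$.
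\end{enumerate}
In particular, a nonzero network of this type exists if and only if $\Hom_G(U,W)\neq0$.
\end{Theorem}

\begin{proof}
Put $U_0=V$ and $U_k=T_{X_k}(U_{k-1})$.

\textit{(a).} We show by induction that every nontrivial constituent of $\F_k$ occurs in $U_k$. This holds for $\F_0\cong V\oplus\R$. If it holds for $k-1$, then each $\phi\in\F_{k-1}^{G_x}$ is fixed by $S=\cl_{U_{k-1}}(G_x)$. Hence $\sigma\circ\phi$ is fixed by $S$ and generates a quotient of $\fun(G/S)$, which completes the induction.

The trivial representation also occurs in $U$, so all constituents of $\F_d$ do. Let $f$ be a network and $p\colon W\to K$ an equivariant projection onto a simple summand. Then $\ell\mapsto\ell\circ p\circ f$ is an equivariant linear map $K^*\to\F_d$. It vanishes unless $K$ occurs in $U$.

\textit{(b).} Write $\pi_H$ for the orthogonal projection onto the $H$-fixed vectors. In any representation $U'$, taking adjoints shows that
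\begin{equation}\label{Eq:Cosets}
\pi_Hg=\pi_Hg'\iff \cl_{U'}(H)g=\cl_{U'}(H)g'.
\end{equation}
Choose $v$ outside the kernels of all nonzero operators on $V$ of the form $\pi_{G_x}g-\pi_{G_x}g'$, where $x\in X_1$ and $g,g'\in G$.

Let $E_k\subset\fun(G)$ be the image of $\F_k$ under $\phi\mapsto(g\mapsto\phi(gv))$. This map is equivariant and commutes with $\sigma$. By averaging, it sends $\F_k^H$ onto $E_k^H$ for every subgroup $H$. Therefore
\begin{equation}\label{Eq:Recursion}
E_k=\spn\{\sigma\circ\phi\mid x\in X_k,\ \phi\in E_{k-1}^{G_x}\}.
\end{equation}
Let $C(U')\subset\fun(G)$ be the span of the matrix coefficients $g\mapsto\langle u',gu\rangle$ of $U'$.

\emph{Claim.} We have $E_k=C(U_k)$ for all $k\geq1$.

\emph{Proof of Claim.} Fix $x\in X_k$, and put $H=G_x$ and $S_x=\cl_{U_{k-1}}(H)$. We first check that the equivalence classes defined on $G$ by $E_{k-1}^H$ are the cosets $S_xg$.

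For $k=1$, the space $E_0^H$ is spanned by the constants and the functions $g\mapsto\langle u',gv\rangle$ with $u'\in V^H$. So $g\sim g'$ means $\pi_Hgv=\pi_Hg'v$. By the choice of $v$, this means $\pi_Hg=\pi_Hg'$ on $V$.

For $k>1$, induction shows that $E_{k-1}^H$ is spanned by the functions $g\mapsto\langle u',gu\rangle$ with $u'\in U_{k-1}^H$ and $u\in U_{k-1}$. So $g\sim g'$ means $\pi_Hg=\pi_Hg'$ on $U_{k-1}$. In both cases \eqref{Eq:Cosets} identifies the classes.

By Lemma~\ref{L:Interpolation} and \eqref{Eq:Recursion}, $E_k$ is spanned by the indicator functions of the cosets $S_xg$ with $x\in X_k$. As $S_{ax}=aS_xa^{-1}$, these cosets are precisely the sets $aS_xb^{-1}$ with $a,b\in G$. Their indicator functions are the matrix coefficients of $U_k$ in its permutation basis. This proves the claim.

Now let $w\in W_U$. The coordinates of $g\mapsto gw$ are matrix coefficients of $W_U$, so they lie in $C(U)=E_d$. Thus some map $f_0\colon V\to W$ with coordinates in $\F_d$ satisfies $f_0(gv)=gw$ for all $g$. The average $f(u)=|G|^{-1}\sum_gg^{-1}f_0(gu)$ is a network by Lemma~\ref{L:Networks}, and $f(v)=w$.
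\end{proof}

\subsection{Relative kernels}

We now take all $X_k$ equal to $G/H$, and speak of \emph{networks on $G/H$}. For subgroups $H\subset S\subset G$ put $\Phi(S)=\cl_{\fun(G/S)}(H)$. An element lies in $\Phi(S)$ exactly when it preserves each $H$-orbit on $G/S$, so
\begin{equation}\label{Eq:Phi}
\Phi(S)=\bigcap_{y\in G}HySy^{-1}.
\end{equation}

\begin{Definition}
The \emph{chain of $V$} is given by $H_1=\cl_V(H)$ and $H_{k+1}=\Phi(H_k)$.
\end{Definition}

Recall that $S$ is $H$-normal if $HyS=SyH$ for all $y\in G$. Set $D=\max(1,\lfloor\log_2[G:H]\rfloor)$.

\begin{Lemma}\label{L:Kernel}
We have $H_1\supset H_2\supset\dots\supset H$. There is a largest $H$-normal subgroup $\ker_H(V)$ contained in $\cl_V(H)$, and $H_k=\ker_H(V)$ for all $k\geq D$.
\end{Lemma}

\begin{proof}
By \eqref{Eq:Phi}, $\Phi$ preserves inclusions and $H\subset\Phi(S)\subset S$. Moreover, $\Phi(S)=S$ holds if and only if $SyS=HyS$ for all $y$. Taking inverses turns this into $SyS=SyH$ for all $y$, so it implies that $S$ is $H$-normal. Conversely, if $S$ is $H$-normal, then $Sy\subset HyS$ and thus $\Phi(S)=S$.

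Hence the chain descends to an $H$-normal subgroup. Any $H$-normal subgroup contained in $H_1$ is contained in every $H_k$, so the limit is the largest one.

Let $r$ be minimal with $H_r=H_{r+1}$. If $H_1=G$, then $r=1$. Otherwise $G\supsetneq H_1\supsetneq\dots\supsetneq H_r\supset H$, which gives $2^r\leq[G:H]$.
\end{proof}

\begin{Theorem}[\textbf{Control by relatively normal subgroups}]\label{T:Chain}
Let $V$ be any representation, and let $K$ be simple.
\begin{enumerate}
\item There is a nonzero network $V\to K$ on $G/H$ of depth $d\geq1$ if and only if $K^{H_d}\neq0$.
\item There is one of some depth $d\geq1$ if and only if
\[
K^H\neq0\quad\text{and}\quad\ker_H(V)\subset\ker_H(K).
\]
In this case depth $D$ suffices.
\item Let $\sigma=\relu$ and $V^H\neq0$. If $K^{H_d}\neq0$, then there is a nonzero bias-free network $V\to K$ on $G/H$ of depth $d+1$. In particular, the criterion in \textup{(b)} also holds for bias-free networks, with depth $D+1$.
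\end{enumerate}
\end{Theorem}

If $V^H=0$, then all bias-free ReLU networks on $G/H$ vanish, since their first map does.

\begin{proof}
\textit{(a).} Applying $T_{G/H}$ to $V$ a total of $d$ times gives a sum of copies of $\fun(G/H_d)$. Now use Theorem~\ref{T:Outputs} and Frobenius reciprocity.

\textit{(b).} Let $S=\ker_H(V)$. By (a) and Lemma~\ref{L:Kernel}, it suffices to show that the displayed condition is equivalent to $K^S\neq0$. If $K^S\neq0$, then $K^H\neq0$ and $K$ occurs in $\fun(G/S)$. Hence $S=\Phi(S)\subset\cl_K(H)$, and so $S\subset\ker_H(K)$ by maximality. Conversely, $S\subset\ker_H(K)$ implies $K^S=K^H$.

\textit{(c).} Fix $0\neq\ell_0\in(V^*)^H$. Choose $v$ as in the proof of Theorem~\ref{T:Outputs}, and such that $\ell_0(v)\neq0$. Let $\F_k'$ and $E_k'$ be the bias-free versions of $\F_k$ and $E_k$.

If $\ell\in V^*$ is fixed by a conjugate of $H$, then $\F_1'$ contains $\relu(\ell)\pm\relu(-\ell)$, that is, both $|\ell|$ and $\ell$. In particular it contains $\sum_g|g\ell_0|$, which is a nonzero constant on the orbit of $v$. Thus $(E_1')^{G_x}\supset E_0^{G_x}$ for all $x\in G/H$. The spaces $E'_k$ also satisfy \eqref{Eq:Recursion}, so $E_{k+1}'\supset E_k$ for $k\geq1$. The last paragraph of the proof of Theorem~\ref{T:Outputs} now applies to $\F'_{d+1}$.
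\end{proof}

\begin{Example}
For $H=1$ the chain is constant and equal to $\ker(V)$. The chain is also constant whenever the convolution algebra of $H$-bi-invariant functions on $G$ is commutative, as it is for the cube. Indeed, comparing the supports of $1_S*1_{HyH}$ and $1_{HyH}*1_S$ shows that every $S\supset H$ is then $H$-normal.
\end{Example}

\begin{Example}
Let $S_n$, with $n\geq5$, act on ordered pairs of distinct indices, as in graph networks. Let $H$ be the subgroup fixing $1$ and $2$. Among the $n\times n$ matrices with zero diagonal and zero row sums, the symmetric ones form a simple representation $L$ and the antisymmetric ones a simple representation $K$.

The line $L^H$ is spanned by the matrix with entries
\[
a_{12}=1,\qquad a_{1j}=a_{2j}=-\tfrac1{n-2},\qquad a_{ij}=\tfrac2{(n-2)(n-3)}\qquad(i,j\geq3,\ i\neq j).
\]
So $H_1=S_2\times S_{n-2}$, and $G/H_1$ is the set of unordered pairs. A permutation preserving the $H$-orbits $\{\{1,j\}\}_{j\geq3}$ and $\{\{2,j\}\}_{j\geq3}$ fixes $1$ and $2$, so $H_2=H$. Finally, $K^H$ is a line on which $(1\,2)$ acts by $-1$. Hence the least depth of a nonzero network $L\to K$ is two.
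\end{Example}

\begin{Remark}
Without biases we determine the least depth only up to one. The extra layer can be necessary; compare the example of $C_8$ in \cite{Sh}. Let a generator of $C_8$ rotate planes $L$ and $K$ by $\pi/4$ and $3\pi/4$, and let $H=1$. With biases, depth one suffices. A bias-free ReLU network of depth one is a linear map plus an even map. Every equivariant map $L\to K$ is odd, so such a network is linear and therefore zero.
\end{Remark}

\section{Piecewise linear representation theory of arbitrary groups}\label{S:Arbitrary}

In this section $G$ is any group, and $V$ and $W$ are any finite dimensional real representations. We assume neither continuity of the actions nor semisimplicity.

As in \cite{GTW}, a map $V\to W$ is \emph{piecewise linear} if $V$ is covered by finitely many closed convex polyhedra on each of which the map is affine. Such maps are continuous, and are closed under sums and composition. A map is \emph{conical} if $f(tv)=tf(v)$ for all $t\geq0$. The group acts on maps by $(g\cdot f)(v)=gf(g^{-1}v)$. The equivariant affine maps form the space $\Aff_G(V,W)=\Hom_G(V,W)\oplus W^G$.

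\subsection{Positive characters}

A \emph{positive character} is a homomorphism to $\R_{>0}$. Since $\R_{>0}$ is torsion-free:
\begin{equation}\label{Eq:Unique}
\text{positive characters that agree on a subgroup of finite index are equal.}
\end{equation}
Call a nonzero vector $u$ in a representation \emph{periodic} if the ray $\R_{>0}u$ has a finite $G$-orbit.

\begin{Lemma}\label{L:Adapted}
There is a normal subgroup $N\subset G$ of finite index that fixes the ray of every periodic vector of $V^*$ and of $W$.
\end{Lemma}

\begin{proof}
It suffices to treat $W$, as we can intersect the two resulting subgroups. Choose a basis $u_1,\dots,u_r$ of periodic vectors for the span of all periodic vectors. Let $N$ be the kernel of the action on the finitely many rays $\R_{>0}gu_i$. It scales $u_i$ by a positive character $\chi_i$. If $u=\sum c_iu_i$ is periodic, then the $\chi_i$ with $c_i\neq0$ agree on the stabilizer in $N$ of the ray of $u$. By \eqref{Eq:Unique} they agree on $N$.
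\end{proof}

\begin{Notation}
Fix such an $N$. Any smaller normal subgroup of finite index will also do. For a positive character $\chi$ of $N$ put
\[
V_\chi=V/\spn\{nv-\chi(n)v\mid n\in N,\ v\in V\},\qquad
W^\chi=\{w\mid nw=\chi(n)w\text{ for all }n\in N\}.
\]
Let $p_\chi\colon V\to V_\chi$ be the quotient map. Let $\Lambda$ be the finite set of those $\chi$ for which both spaces are nonzero. The group $G$ acts on $\Lambda$ by $(g\chi)(n)=\chi(g^{-1}ng)$, and the stabilizer $G_\chi$ acts on $V_\chi$ and $W^\chi$.

Each $\chi\in\Lambda$ extends to the positive character $\tilde\chi(g)=|\det(g|V_\chi)|^{1/\dim V_\chi}$ of $G_\chi$. The extension is unique by \eqref{Eq:Unique}. Hence
\[
\overline V_\chi=\tilde\chi^{-1}\otimes V_\chi
\quad\text{and}\quad
\overline W{}^\chi=\tilde\chi^{-1}\otimes W^\chi
\]
are representations of the \emph{finite} group $F_\chi=G_\chi/N$.
\end{Notation}

\subsection{All piecewise linear maps}

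Let $P_\chi$ be the space of $F_\chi$-equivariant piecewise linear maps $\overline V_\chi\to\overline W{}^\chi$, required to be conical if $\chi\neq1$. Let $P_\chi^{\mathrm{aff}}$ be the subspace of affine maps. Twisting by $\tilde\chi$ does not affect equivariance of conical maps, and $\tilde\chi=1$ if $\chi=1$. So $G_\chi$ fixes $\phi\circ p_\chi$ for each $\phi\in P_\chi$, and we can define
\[
I_\chi\colon P_\chi\to\plhom(V,W),\qquad
I_\chi(\phi)=\sum_{g\in G/G_\chi}g\cdot(\phi\circ p_\chi).
\]
The summands take values in the independent subspaces $W^{g\chi}$, so $I_\chi$ is injective.

\begin{Theorem}[\textbf{Reduction to finite groups}]\label{T:Structure}
Let $\chi$ run through representatives of the $G$-orbits on $\Lambda$. The maps $I_\chi$ induce an isomorphism
\[
\bigoplus_\chi P_\chi/P_\chi^{\mathrm{aff}}\ \xrightarrow{\ \cong\ }\ \plhom(V,W)/\Aff_G(V,W).
\]
\end{Theorem}

\begin{proof}
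Suppose that $\sum I_\chi(\phi_\chi)$ is affine. Its component in $W^\chi$ is $\phi_\chi\circ p_\chi$, so each $\phi_\chi$ is affine. This proves injectivity.

For surjectivity, let $f\in\plhom(V,W)$. A \emph{piece} of $f$ is an affine map that agrees with $f$ on a nonempty open set. There are finitely many pieces and $G$ permutes them. So a subgroup $J$ of finite index fixes all of them.

Choose a finite arrangement of affine hyperplanes such that $f$ is affine on each chamber. Suppose two chambers share a facet in the hyperplane $\ell+c=0$, where $0\neq\ell\in V^*$. By continuity, their pieces differ by a map $v\mapsto(\ell(v)+c)w$ with $w\in W$.

\emph{Claim 1.} If $w\neq0$, then there is $\chi\in\Lambda$ such that $w\in W^\chi$ and $\ell$ factors through $p_\chi$. Moreover, $c=0$ unless $\chi=1$.

\emph{Proof of Claim 1.} The group $J$ fixes $\ell\otimes w$ and $cw$. It therefore preserves the lines $\R\ell$ and $\R w$, so $\ell$ and $w$ are periodic. Thus $nw=\chi(n)w$ and $\ell(nv)=\chi'(n)\ell(v)$ for positive characters $\chi,\chi'$ of $N$. On $N\cap J$ we have $\chi=\chi'$, and also $\chi=1$ if $c\neq0$. Now apply \eqref{Eq:Unique}.

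For $\chi\in\Lambda$, let $Q_\chi$ be the space of all maps $\phi\circ p_\chi$, where $\phi\colon V_\chi\to W^\chi$ is piecewise linear, and conical if $\chi\neq1$. Here we do not require equivariance. Put $Q=\bigoplus_{\chi\in\Lambda}Q_\chi$, and fix one piece $a$ of $f$.

\emph{Claim 2.} We have $f-a\in Q$.

\emph{Proof of Claim 2.} Any two chambers are joined by a sequence of chambers in which neighbors share a facet. So every piece of $f-a$ is a sum of maps as in Claim 1. Hence $f-a=\sum_{\chi\in\Lambda} f_\chi$, where $f_\chi\colon V\to W^\chi$ is piecewise linear. All pieces of $f_\chi$ factor through $p_\chi$, and they are linear if $\chi\neq1$.

On a fiber of $p_\chi$, the map $f_\chi$ is continuous and takes finitely many values, so it is constant. Thus $f_\chi=\phi\circ p_\chi$, where $\phi$ is the composite of $f_\chi$ with a linear section of $p_\chi$. If $\chi\neq1$, then $f_\chi(0)=0$, and $t\mapsto f_\chi(tv)/t$ is continuous with finitely many values on $\R_{>0}$. So $f_\chi$ is conical. This proves the claim.

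The group $N$ fixes every element of $Q$. As it fixes $f$, it also fixes $a$. Moreover, $g\cdot Q_\chi=Q_{g\chi}$. Averaging $f=a+(f-a)$ over the finite group $G/N$ therefore gives $f\in\Aff_G(V,W)+Q^G$. An element of $Q^G$ is determined by its components at orbit representatives $\chi$, and these are fixed by $G_\chi$. Hence $Q^G=\bigoplus_\chi I_\chi(P_\chi)$.
\end{proof}

\begin{Example}
Let $G$ be compact and let it act continuously. We can take for $N$ the preimage of the identity component of the image of $G$ in $\mathrm{GL}(V\oplus W)$. Orbits are bounded, so $\Lambda\subset\{1\}$. All nonlinearity thus comes from maps $V^N\to W^N$, as in \cite[Theorem 2.5]{Ai}.
\end{Example}

\begin{Example}
Let $G=N=\Z$ act on $V=W=\R^2$ by the shear $(x,y)\mapsto(x+y,y)$. Then $\Lambda=\{1\}$, the quotient $V_1$ records $y$, and $W^1$ is the $x$-axis. The equivariant piecewise linear maps are $(x,y)\mapsto(ax+\phi(y),ay)$, with $a\in\R$ and $\phi$ any piecewise linear function. This shows why we use a quotient of $V$ but a subspace of $W$.
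\end{Example}

\subsection{Schur's lemma for arbitrary groups}

\begin{Lemma}\label{L:Bump}
Let $U\neq0$ and $U'$ be representations of a finite group $F$, and let $Z=\ker(U)$. Every equivariant map $U\to U'$ takes values in $(U')^Z$. If $(U')^Z\neq0$, then there exist equivariant piecewise linear maps $U\to U'$ of the following kinds:
\begin{enumerate}
\item a nonaffine one;
\item a nonzero conical one, which is nonaffine if $\dim U\geq2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The first statement follows from equivariance. Fix an invariant inner product on $U$. By avoiding finitely many proper subspaces, choose a unit vector $v$ with stabilizer $Z$. Choose a basis $(e_i)$ of $v^\perp$ and $0\neq w\in(U')^Z$. For $c>0$ and $t\in\{0,\frac12\}$ put
\[
b(u)=\langle u,v\rangle-c\sum_i|\langle u,e_i\rangle|,\qquad
\phi(u)=\sum_{g\in F}\relu\big(b(g^{-1}u)-t\big)\,gw.
\]
The map $\phi$ is equivariant and piecewise linear. Given finitely many points off the ray $\R_{\geq0}v$, the function $b$ is negative at all of them once $c$ is large. Hence $\phi(v)=(1-t)|Z|w\neq0$ for large $c$.

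For $t=\frac12$ the map $\phi$ vanishes near $0$, so it is nonaffine. For $t=0$ it is conical. If $\dim U\geq2$, pick $u$ off all rays $\R_{\geq0}gv$. For large $c$ the map $\phi$ vanishes near $u$, so it is again nonaffine.
\end{proof}

\begin{Theorem}[\textbf{Control by positive characters and kernels}]\label{T:Schur}
Let $G$ be any group.
\begin{enumerate}
\item For $\chi\in\Lambda$, put $Z_\chi=F_\chi$ if $\chi\neq1$ and $\dim V_\chi=1$, and put $Z_\chi=\ker(\overline V_\chi)$ otherwise. There is a nonaffine equivariant piecewise linear map $V\to W$ if and only if $Z_\chi$ fixes a nonzero vector of $\overline W{}^\chi$ for some $\chi\in\Lambda$.
\item Let $V=L$ and $W=K$ be simple. Then $\plhom(L,K)\neq0$ if and only if $K$ is trivial, or $K\cong L$, or
\[
\ker(\overline L_\chi)\subset\ker(\overline K{}^\chi)\quad\text{for some }\chi\in\Lambda.
\]
\end{enumerate}
\end{Theorem}

The last condition says that each element of $G_\chi$ acting on $L_\chi$ by a positive scalar acts on $K^\chi$ by the same scalar. For finite $G$ we can take $N=1$, and (b) becomes \eqref{Eq:GTW}.

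\begin{proof}
\textit{(a).} By Theorem~\ref{T:Structure} we must decide when $P_\chi\neq P_\chi^{\mathrm{aff}}$. Lemma~\ref{L:Bump} does this unless $\chi\neq1$ and $\dim V_\chi=1$. In that case $F_\chi$ acts on $\overline V_\chi$ by signs, and a conical map has the form $x\mapsto xw'+|x|w$. It is nonaffine exactly when $w\neq0$. It is equivariant exactly when its odd and even parts are, and the even part is equivariant exactly when $F_\chi$ fixes $w$.

\textit{(b).} By Schur's lemma, $\Aff_G(L,K)\neq0$ exactly when $K$ is trivial or $K\cong L$. By Theorem~\ref{T:Structure} and injectivity of $I_\chi$, it remains to decide when $P_\chi\neq0$.

The $F_\chi$-representation $\overline K{}^\chi$ is simple. Indeed, if $0\neq K'\subset K^\chi$ is $G_\chi$-stable, then $\bigoplus_{g\in G/G_\chi}gK'$ is $G$-stable. It thus equals $K$, which forces $K'=K^\chi$. So the fixed space of the normal subgroup $\ker(\overline L_\chi)$ in $\overline K{}^\chi$ is zero or everything. Now apply Lemma~\ref{L:Bump}.
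\end{proof}

\subsection{Back to networks}

Let $H\subset G$ have finite index, and let $\psi$ be a positive character of $H$. Then $G$ permutes the standard basis of $\Ind_H^G\psi$ up to positive scalars, so ReLU is equivariant in this basis. We call finite direct sums of such representations \emph{positive monomial}, and now allow them as hidden layers. No others are needed:

\begin{Corollary}
Every equivariant piecewise linear map $V\to W$ is the sum of an equivariant affine map and an equivariant ReLU network with positive monomial hidden layers.
\end{Corollary}

\begin{proof}
Every piecewise linear map between finite dimensional spaces is computed by an ordinary ReLU network \cite{ABMM}. Apply this to $\phi\in P_\chi$. If $\phi$ is conical, then we may delete all biases, since doing so computes $\lim_{t\to\infty}\phi(tu)/t=\phi(u)$.

Let $N$ act on each hidden layer by the scalar $\chi$. This gives an $N$-equivariant network computing $\phi\circ p_\chi$. Running its translates by $G/N$ in parallel gives a $G$-equivariant network. Its hidden layers are sums of copies of $\Ind_N^G\chi$, and it computes $|F_\chi|\,I_\chi(\phi)$. The networks for different $\chi$ can be brought to equal depth using $x=\relu(x)-\relu(-x)$, and then added. Now use Theorem~\ref{T:Structure}.
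\end{proof}

Finally, we prescribe the hidden layer $M=\Ind_H^G\psi$. Let $W=K$ be simple. Shrink $N$ so that $N\subset H$, and put $\chi=\psi|_N$.

\begin{Theorem}[\textbf{Any group, prescribed hidden layer}]\label{T:Both}
There is a nonzero bias-free ReLU network $V\to K$ of positive depth, with all hidden layers sums of copies of $M$, if and only if
\[
\Hom_G(V,M)\neq0,\qquad\Hom_G(M,K)\neq0,\qquad
\ker_{H/N}(\overline V_\chi)\subset\ker_{H/N}(\overline K{}^\chi).
\]
The first two conditions imply $\chi\in\Lambda$, and the relative kernels are taken in $F_\chi$. If the conditions hold, then depth $1+\max(1,\lfloor\log_2[G_\chi:H]\rfloor)$ suffices.
\end{Theorem}

\begin{proof}
The first two conditions are necessary, so assume them. By Frobenius reciprocity they say that $\Hom_H(V,\psi)\neq0$ and $\Hom_H(\psi,K)\neq0$. Hence $\chi\in\Lambda$. We have $H\subset G_\chi$, and $\tilde\chi|_H=\psi$ by \eqref{Eq:Unique}. So $H/N$ fixes nonzero vectors in both $\overline V_\chi$ and $\overline K{}^\chi$.

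The group $N$ scales the basis vector of $M$ indexed by $gH$ by the character $g\chi$. So $M=\bigoplus_{g\in G/G_\chi}gM^\chi$, and ReLU acts separately on these summands. After a positive rescaling of the basis, $\tilde\chi^{-1}\otimes M^\chi$ is $\fun(G_\chi/H)$. Taking $\chi$-components gives bijections
\begin{gather*}
\Hom_G(V,M)\cong\Hom_{G_\chi}(V_\chi,M^\chi),\qquad
\Hom_G(M,M)\cong\Hom_{G_\chi}(M^\chi,M^\chi),\\
\Hom_G(M,K)\cong\Hom_{G_\chi}(M^\chi,K^\chi).
\end{gather*}
Hence the networks in question are exactly the maps $I_\chi(\phi)$, where $\phi\colon\overline V_\chi\to\overline K{}^\chi$ is a bias-free $F_\chi$-network on $G_\chi/H$ of the same depth. We saw above that $\overline K{}^\chi$ is simple, so Theorem~\ref{T:Chain} applies.
\end{proof}

\section{Example: wreath products}\label{S:Wreath}

\subsection{Logarithmic depth is needed}

\begin{Theorem}[\textbf{The depth bound is asymptotically sharp}]\label{T:Sharp}
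Let $d\geq2$, $n=d^4+1$ and $G=C_2\wr C_n$. There are a subgroup $H$ of index $2^{d+1}n$ and simple constituents $L,K$ of $\fun(G/H)$ such that the least depth of a nonzero network $L\to K$ on $G/H$ is exactly $d$. In particular,
\[
d\geq\log_2[G:H]-4\log_2\log_2[G:H]-2.
\]
\end{Theorem}

\begin{proof}
Write $G=A\rtimes\Z/n$ with $A=\{\pm1\}^{\Z/n}$. We identify a subset $Y\subset\Z/n$ with the character $a\mapsto\prod_{i\in Y}a_i$ of $A$. Products of characters become symmetric differences, and $G$ acts on characters by translation.

Let $m=d+1$. We choose $s_1=0,s_2,\dots,s_m\in\Z/n$ greedily, as in the usual construction of Sidon sets, so that
\begin{equation}\label{Eq:Sidon}
s_j\notin\{s_a+s_b-s_c-s_e\mid a,b,c,e<j\}\qquad(2\leq j\leq m).
\end{equation}
This is possible because at most $d^4<n$ values are excluded at each step. Put
\[
Y_1=\{0\},\qquad Y_j=\{s_j-s_i\mid i<j\}\quad(2\leq j\leq m).
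\]
By \eqref{Eq:Sidon}, the $s_j$ are distinct, the $Y_j$ are pairwise disjoint, and for $j\geq2$,
\begin{equation}\label{Eq:Difference}
s_j\text{ is not a difference of two elements of }Y_1\cup\dots\cup Y_{j-1}.
\end{equation}
Let $\mathcal Y_k$ be the group of characters generated by $Y_1,\dots,Y_k$. It consists of the $2^k$ unions of these sets. Let $B_k\subset A$ be their common kernel, and set $H=B_m$. Then $[G:H]=2^mn$.

Let $L=\R^{\Z/n}$ be the signed permutation representation, with basis $(e_i)$. It is simple, since the $e_i$ afford distinct characters of $A$ and are permuted transitively. The only singletons in $\mathcal Y_m$ are $Y_1$ and $Y_2$, so $L^H=\R e_0\oplus\R e_{s_2}$. An element fixing $e_0$ lies in $A$. Hence the chain of $L$ starts with $H_1=B_2$.

\emph{Claim.} We have $\Phi(B_k)=B_{k+1}$ for $2\leq k<m$.

\emph{Proof of Claim.} By \eqref{Eq:Phi}, $\Phi(B_k)$ is the intersection of the subgroups $H\cdot yB_ky^{-1}$ of $A$. Its annihilator is therefore generated by those members of $\mathcal Y_m$ that are translates of members of $\mathcal Y_k$. These include $\mathcal Y_k$ itself and
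\[
Y_{k+1}=(Y_1\cup Y_k)+(s_{k+1}-s_k).
\]
A member of $\mathcal Y_m\setminus\mathcal Y_{k+1}$ contains some $Y_r$ with $r\geq k+2$. It then contains $s_r$ and $s_r-s_{r-1}$, whose difference is $s_{r-1}$. By \eqref{Eq:Difference} it is not a translate of a member of $\mathcal Y_k$. So the annihilator is $\mathcal Y_{k+1}$, as claimed.

It follows that $H_k=B_{k+1}$ for $1\leq k\leq d$. Let $Y=Y_1\cup Y_m$, and let $K$ be a simple constituent of $\Ind_A^GY$. The characters of $A$ occurring in $K$ are exactly the translates of $Y$. As $Y\in\mathcal Y_m$, we have $K^{H_d}=K^H\neq0$. On the other hand, $Y$ contains $0$ and $s_m$. By \eqref{Eq:Difference}, no translate of $Y$ lies in $\mathcal Y_{m-1}$, so $K^{H_{d-1}}=0$. By Theorem~\ref{T:Chain}(a), the least depth is $d$.

The inequality follows from $d\leq\log_2[G:H]\leq d+2+4\log_2d$.
\end{proof}

We do not know whether a term of order $\log\log[G:H]$ can be subtracted from the upper bound.

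\subsection{Kernels alone do not suffice}

\begin{Example}
Let $G=\R^\times\wr C_2$ be the group of invertible monomial $2\times2$ matrices. Let $\varepsilon(g)$ be the sign of the product of the two nonzero entries of $g$. Put $L=\R^2$ and $K=L\otimes\varepsilon$. Both are simple and faithful, and they agree on the subgroup $\ker(\varepsilon)$ of index two. They are not isomorphic, as the traces of $\mathrm{diag}(2,-1)$ show.

We can take $N$ to be the positive diagonal matrices. Then $\Lambda$ is the orbit of the character $\chi(\mathrm{diag}(s,t))=s$. The element $\mathrm{diag}(1,-1)$ acts by $1$ on $L_\chi$ and by $-1$ on $K^\chi$. Hence $\plhom(L,K)=0$ by Theorem~\ref{T:Schur}.

In contrast, let $M=\R^2$, with $g$ acting through the absolute values of its entries. This simple representation has infinite image and is not isomorphic to $L$. Here the criterion holds, and $(x,y)\mapsto(|x|,|y|)$ is a nonzero equivariant map $L\to M$. For compact groups, by \cite[Corollary 2.7]{Ai}, a simple representation with infinite image is never the source of a nonaffine equivariant piecewise linear map.
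\end{Example}

\begin{thebibliography}{PPLTW}

\bibitem[Ai]{Ai}
V.~Aiello, \emph{Piecewise linear equivariant maps for compact groups}, arXiv:2608.21645 (2026).

\bibitem[ABMM]{ABMM}
R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee, \emph{Understanding deep neural networks with rectified linear units}, ICLR 2018.

\bibitem[GTW]{GTW}
J.~Gibson, D.~Tubbenhauer and G.~Williamson, \emph{Equivariant neural networks and piecewise linear representation theory}, Contemp. Math. \textbf{829} (2025), 157--192; arXiv:2408.00949.

\bibitem[LLPS]{LLPS}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

\bibitem[PDLS1]{PDLS1}
M.~Pacini, X.~Dong, B.~Lepri and G.~Santin, \emph{A characterization theorem for equivariant networks with point-wise activations}, ICLR 2024; arXiv:2401.09235.

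\bibitem[PDLS2]{PDLS2}
M.~Pacini, X.~Dong, B.~Lepri and G.~Santin, \emph{Separation power of equivariant neural networks}, arXiv:2406.08966 (2024).

\bibitem[PPLTW]{PPLTW}
M.~Pacini, M.~Petrache, B.~Lepri, S.~Trivedi and R.~Walters, \emph{On universality of deep equivariant networks}, arXiv:2510.15814 (2025).

\bibitem[PSLT]{PSLT}
M.~Pacini, G.~Santin, B.~Lepri and S.~Trivedi, \emph{On universality classes of equivariant networks}, arXiv:2506.02293 (2025).

\bibitem[Ra]{Ra}
S.~Ravanbakhsh, \emph{Universal equivariant multilayer perceptrons}, ICML 2020; arXiv:2002.02912.

\bibitem[Sh]{Sh}
M.~Shayestehfar, \emph{Graded representation theory of equivariant neural networks}, arXiv:2609.25776 (2026).

\bibitem[Te]{Te}
T.~Teruya, \emph{Normal intermediate subfactors}, arXiv:funct-an/9610002 (1996).

\end{thebibliography}
\end{document}
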